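\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ids}{\pi_{\rm ids}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Regret Analysis of Information-Directed Sampling\\ for Bandit Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI agent which acts on behalf of a human must learn both how its environment behaves and what the human wants. Jeon and Van Roy model this task by the \emph{beta-Bernoulli bandit alignment problem}. Their main theorem bounds the regret of information-directed sampling, with action set $\Ac$ and horizon $T$, by $\sqrt{33\ln(4T)}\,|\Ac|^{3/4}T^{3/4}$. We give a self-contained proof of about one page, which yields the stronger bound $2(|\Ac|^2T^2\ln(4T))^{1/3}$. It consists of one derivative, a variance bound and a harmonic sum, and involves no auxiliary agent or tuned parameter. In a separate argument, we use the same derivative to prove their conjecture that the regret is $O(\sqrt{|\Ac|T})$.
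\end{abstract}

\section{Introduction}

AI agents are increasingly asked to pursue goals which nobody has fully written down. Such an agent can ask a human for guidance, but every question has a cost, and the agent must learn about its environment at the same time. \citet{jeon2024} introduced \emph{bandit alignment problems} to study this trade-off. In their beta-Bernoulli instance, Thompson sampling never consults the human and suffers linear regret. Their main theorem states that information-directed sampling (IDS) \citep{russo2018} has regret at most $\sqrt{33\ln(4T)}\,|\Ac|^{3/4}T^{3/4}$.

Their proof, the only one we are aware of, compares IDS with a variant of Thompson sampling whose query rate is tuned to the horizon. It estimates the information in one observation through digamma functions, in part numerically, and the total information through quantization and rate-distortion theory. How much of this does the theorem need?

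The closest other analyses concern partial monitoring. \citet{kirschner2020} obtain regret of order $T^{2/3}$, up to logarithms, for a frequentist form of IDS in linear models. They bound the regret of the greedy action by the best available information gain, construct a tuned mixture of two actions, and show separately that IDS is nearly greedy. \citet{lattimore2021} show that IDS inherits the guarantee of any agent with a small ratio of \emph{cubed} regret to information. Their regret theorem concerns finitely supported priors and information about the optimal action. Neither regret theorem covers the present agent as stated, and both routes require one to construct and analyze a second agent.

In this paper, we analyze IDS directly. We start from its first-order optimality condition, which is known: it underlies Lemma 21 of \citet{lattimore2021}. We apply it to one action at a time and sum over the actions. Together with a variance bound, this shows that the cube of the one-step regret is at most $8|\Ac|$ times the information gained, and the theorem follows. The whole proof is in Appendix \ref{app:main}. Section \ref{sec:sqrt} and Appendix \ref{app:sqrt}, on which that proof does not depend, establish the $O(\sqrt{|\Ac|T})$ bound conjectured by \citet{jeon2024}.

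\section{Probabilistic Framework}

At time $t=0,1,\ldots$, an agent $\pi$ has seen a history $H_t=(A_0,O_1,\ldots,A_{t-1},O_t)$. Using fresh randomness, it draws an action $A_t\sim\pi(\cdot|H_t)$ and then observes $O_{t+1}$. We write $\Pr_t$, $\E_t$ and $\Var_t$ for probability, expectation and variance conditioned on $H_t$. Information is measured in nats.

For $p\in[0,1]$ and $\mu\in(0,1)$, let $d(p\|\mu)=p\ln\frac{p}{\mu}+(1-p)\ln\frac{1-p}{1-\mu}$. We use the standard bounds
\begin{equation}\label{eq:kl}
2(p-\mu)^2\ \leq\ d(p\|\mu)\ \leq\ \frac{(p-\mu)^2}{\mu(1-\mu)}.
\end{equation}
The first is Pinsker's inequality, and the second follows from $\ln u\leq u-1$.

\section{Beta-Bernoulli Bandit Alignment Problem}

\subsection{Problem Definition}

The problem of \citet{jeon2024} has the following components.
\begin{itemize}
\item The action set $\Ac$ consists of arms $\Ac_e=\{1,\ldots,N\}$ and human queries $\Ac_h=\{\bar 1,\ldots,\bar N\}$.
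\item Each arm $a$ has an environment parameter $\phi_a$ and a preference parameter $\theta_{\bar a}$. All $2N$ parameters are independent and uniform on $[0,1]$. We write $p_a=\phi_a$ and $p_{\bar a}=\theta_{\bar a}$.
\item Each action $a\in\Ac$ produces a fresh ${\rm Bernoulli}(p_a)$ observation.
\item The unobserved reward $R_{t+1}$ is $-1$ for a query and $O_{t+1}\theta_{\bar a}+(1-O_{t+1})(1-\theta_{\bar a})$ for arm $a$.
\end{itemize}
Given $(\theta,\phi)$, a query has mean reward $r_{\bar a}=-1$ and an arm has mean reward
\begin{equation}\label{eq:reward}
r_a\ =\ \tfrac12+2\left(p_a-\tfrac12\right)\left(p_{\bar a}-\tfrac12\right)\ \in\ [0,1].
\end{equation}
Let $A^*$ be an action which maximizes $r_a$, as in Section 5.2 of \citet{jeon2024}, and let $R^*=r_{A^*}$. The regret at horizon $T\geq1$ is
$$\Re(\pi,T)\ =\ \sum_{t=0}^{T-1}\E_\pi[R^*-R_{t+1}].$$

\subsection{Remarks}

Let $n_t(a)$ be $2$ plus the number of times action $a$ was taken before time $t$. By Bayes' rule, the parameters remain independent given $H_t$, and $p_a$ has a ${\rm beta}(\alpha,\beta)$ posterior, where $\alpha,\beta$ are positive integers with sum $n_t(a)$. If its mean is $\mu$, its variance is $\mu(1-\mu)/(n_t(a)+1)$.

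The expected regret and the information gain of action $a$ are
\begin{align*}
\Delta_t(a)&\ =\ \E_t[R^*-r_a]\ \in\ [0,2],\\
g_t(a)&\ =\ \I(\theta,\phi;O_{t+1}|H_t=H_t,A_t=a)\ =\ \E_t\big[d(p_a\|\E_t[p_a])\big]\ >\ 0,
\end{align*}
where ``$H_t=H_t$'' denotes conditioning on the realized history.

\section{Information Directed Sampling}

\subsection{Algorithm}

Since $A_t$ is independent of $(\theta,\phi)$ given $H_t$, the conditional information ratio of a distribution $\pi$ on $\Ac$ is
$$\Gamma_t(\pi)\ =\ \frac{\E_\pi[R^*-R_{t+1}|H_t]^2}{\I(\theta,\phi;A_t,O_{t+1}|H_t=H_t)}\ =\ \frac{\big(\sum_a\pi(a)\Delta_t(a)\big)^2}{\sum_a\pi(a)g_t(a)}.$$
This is continuous in $\pi$, so it has a minimizer. The agent $\ids$ draws $A_t$ from any minimizer. From here on, actions are chosen by $\ids$, and we write
$$\Delta_t=\E_t[\Delta_t(A_t)],\qquad g_t=\E_t[g_t(A_t)].$$
In particular, $\Re(\ids,T)=\sum_{t=0}^{T-1}\E[\Delta_t]$.

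\subsection{Regret Bound}

We need three lemmas, all proved in Appendix \ref{app:main}. The first says that IDS is nearly greedy, as in \citet[Section 2.2]{kirschner2020}, and that it collects at least a fraction $\Delta_t/4$ of the information offered by any action.

\begin{lemma}{\bf (ids optimality condition)}\label{le:opt}
For all $t\geq0$ and $a\in\Ac$,
$$\Delta_t\ \leq\ 2\Delta_t(a)\qquad\text{and}\qquad \Delta_t\,g_t(a)\ \leq\ 4g_t.$$
\end{lemma}

The second says that the greedy action is good unless much remains to be learned. It is a Bayesian counterpart of the greedy bound of \citet{kirschner2020}, and it uses Pinsker's inequality in the manner of \citet{russo2016}.

\begin{lemma}{\bf (greedy regret bound)}\label{le:greedy}
For all $t\geq0$,
$$\min_{a\in\Ac}\Delta_t(a)^2\ \leq\ \frac12\sum_{a\in\Ac}g_t(a).$$
\end{lemma}

The third is equivalent to the mutual information bound of \citet{jeon2024}. We obtain it from a harmonic sum.

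\begin{lemma}{\bf (total information bound)}\label{le:total}
For all $T\geq1$,
$$\sum_{t=0}^{T-1}\E[g_t]\ \leq\ |\Ac|\ln(4T).$$
\end{lemma}

Lemmas \ref{le:opt} and \ref{le:greedy} give $\Delta_t^3\leq8|\Ac|g_t$. Averaging over time with Lemma \ref{le:total} gives our main result.

\begin{theorem}{\bf (ids regret bound)}\label{th:main}
For all $T\geq1$,
$$\Re(\ids,T)\ \leq\ 2\,(\ln(4T))^{\frac13}\,|\Ac|^{\frac23}T^{\frac23}\ \leq\ \sqrt{33\ln(4T)}\,|\Ac|^{\frac34}T^{\frac34}.$$
\end{theorem}

The final expression is the bound in Theorem 9 of \citet{jeon2024}, for the same agent and with the same constant.

\section{Square-Root Regret}\label{sec:sqrt}

Lemma \ref{le:greedy} charges for all uncertainty, including uncertainty which does not affect the choice of arm. We can do better because near ties between arms are unlikely under the prior. The proofs for this section are in Appendix \ref{app:sqrt}. We first need sharper estimates of the information gain. These are stated in \citet[Lemma 10]{jeon2024} with a partly numerical justification, and we prove them analytically.

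\begin{lemma}{\bf (one-step information bound)}\label{le:step}
For all $t\geq0$ and $a\in\Ac$,
$$\frac{1}{4n_t(a)}\ \leq\ g_t(a)\ \leq\ \frac{1}{2n_t(a)}.$$
\end{lemma}

Let $m_t=\min_{a\in\Ac}n_t(a)$. The next lemma controls the regret once every action has been tried often. Inverse-linear rates for Bayesian simple regret are known asymptotically in best arm identification \citep{komiyama2021}. Here we need a bound which holds for every sample size and does not depend on $N$.

\begin{lemma}{\bf (regret after exploration)}\label{le:late}
For all real $x>0$, there is a random variable $L_x\geq0$ with $\E[L_x]\leq2/x$ such that, for all $t\geq0$, $\Delta_t\leq2\E_t[L_x]$ whenever $m_t\geq x$.
\end{lemma}

While $m_t<x$, Lemmas \ref{le:opt} and \ref{le:step} show that IDS pays at most $16x$ in regret per nat. Balancing the two periods gives the first bound below. A finer count removes the logarithm and proves the conjecture of \citet[Section 6.2]{jeon2024}.

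\begin{theorem}{\bf (square-root regret bound)}\label{th:sqrt}
For all $T\geq1$,
$$\Re(\ids,T)\ \leq\ 12\sqrt{|\Ac|T\ln(T+1)}\qquad\text{and}\qquad\Re(\ids,T)\ \leq\ 102\sqrt{|\Ac|T}.$$
\end{theorem}

These bounds average over the uniform prior. They therefore do not conflict with the worst-case $\Omega(T^{2/3})$ lower bounds known in partial monitoring \citep{kirschner2020}.

\section{Conclusion}

The regret guarantee for IDS in bandit alignment reduces to the inequality $\Delta_t^3\leq8|\Ac|g_t$, which follows from the optimality condition of IDS and a variance bound. The same condition, combined with the form of the prior, yields $O(\sqrt{|\Ac|T})$ regret. We have not proved a matching lower bound for IDS, and it would be interesting to know which other priors and reward functions admit this rate.

\begin{thebibliography}{7}

\bibitem[Jeon and Van Roy(2024)]{jeon2024}
H.~J. Jeon and B.~Van Roy.
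Aligning AI agents via information-directed sampling.
arXiv:2410.14807, 2024.

\bibitem[Kirschner et~al.(2020)]{kirschner2020}
J.~Kirschner, T.~Lattimore, and A.~Krause.
Information directed sampling for linear partial monitoring.
In \emph{Conference on Learning Theory}, 2020. arXiv:2002.11182.

\bibitem[Komiyama et~al.(2021)]{komiyama2021}
J.~Komiyama, K.~Ariu, M.~Kato, and C.~Qin.
Rate-optimal Bayesian simple regret in best arm identification.
arXiv:2111.09885, 2021.

\bibitem[Lattimore and Gy\"orgy(2021)]{lattimore2021}
T.~Lattimore and A.~Gy\"orgy.
Mirror descent and the information ratio.
In \emph{Conference on Learning Theory}, 2021. Numbering follows arXiv:2009.12228.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Russo and Van Roy(2016)]{russo2016}
D.~Russo and B.~Van Roy.
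An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem[Russo and Van Roy(2018)]{russo2018}
D.~Russo and B.~Van Roy.
Learning to optimize via information-directed sampling.
\emph{Operations Research}, 66(1):230--252, 2018.

\end{thebibliography}

\newpage
\appendix

\section{Proof of the IDS Regret Bound}\label{app:main}

\begin{proof}[Proof of Lemma \ref{le:opt}]
Both claims follow by dropping a nonnegative term from the left side of
\begin{equation}\label{eq:foc}
\Delta_t+\Delta_t\,\frac{g_t(a)}{g_t}\ \leq\ 2\Delta_t(a)\ \leq\ 4.
\end{equation}
This is trivial if $\Delta_t=0$. Otherwise, move a fraction $\epsilon\geq0$ of the mass of $\ids(\cdot|H_t)$ onto $a$. Since IDS minimizes $\Gamma_t$, the right derivative of $\ln\Gamma_t$ at $\epsilon=0$ is nonnegative:
$$2\,\frac{\Delta_t(a)-\Delta_t}{\Delta_t}-\frac{g_t(a)-g_t}{g_t}\ \geq\ 0.$$
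Multiplying by $\Delta_t$ gives \eqref{eq:foc}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:greedy}]
For independent $X,Y$ with values in $[-\frac12,\frac12]$,
$$\Var(2XY)\ =\ 4\E[Y^2]\Var(X)+4\E[X]^2\Var(Y)\ \leq\ \Var(X)+\Var(Y).$$
Also, $0\leq\min_a\Delta_t(a)=\E_t[\max_a r_a]-\max_a\E_t[r_a]\leq\E_t[\max_a(r_a-\E_t[r_a])]$, with maxima taken over arms. Hence
$$\min_{a\in\Ac}\Delta_t(a)^2\ \overset{(a)}{\leq}\ \sum_{a\in\Ac_e}\Var_t(r_a)\ \overset{(b)}{\leq}\ \sum_{a\in\Ac}\Var_t(p_a)\ \overset{(c)}{\leq}\ \frac12\sum_{a\in\Ac}g_t(a),$$
where $(a)$ uses Jensen's inequality and $(\max_a u_a)^2\leq\sum_a u_a^2$, $(b)$ applies the first display to \eqref{eq:reward}, and $(c)$ is the lower bound in \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:total}]
The upper bound in \eqref{eq:kl} and the formula for the beta variance give $g_t(a)\leq1/(n_t(a)+1)$. The $j$th use of an action therefore has information gain at most $1/(j+2)$, so
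$$\sum_{t=0}^{T-1}g_t(A_t)\ \leq\ |\Ac|\sum_{j=1}^{T}\frac1{j+2}\ \leq\ |\Ac|\ln\left(1+\frac T2\right)\ \leq\ |\Ac|\ln(4T).$$
Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For every $t$,
$$\Delta_t^3\ \overset{(a)}{\leq}\ 4\Delta_t\min_{a\in\Ac}\Delta_t(a)^2\ \overset{(b)}{\leq}\ 2\sum_{a\in\Ac}\Delta_t\,g_t(a)\ \overset{(c)}{\leq}\ 8|\Ac|g_t,$$
where $(a)$ and $(c)$ are the two parts of Lemma \ref{le:opt} and $(b)$ is Lemma \ref{le:greedy}. By Jensen's inequality and Lemma \ref{le:total},
$$\left(\frac{\Re(\ids,T)}{T}\right)^3\ \leq\ \frac1T\sum_{t=0}^{T-1}\E[\Delta_t^3]\ \leq\ \frac{8|\Ac|^2\ln(4T)}{T}.$$
This is the first inequality of the theorem. The second holds factor by factor, because $2\leq\sqrt{33}$ and each of $\ln(4T)$, $|\Ac|$ and $T$ is at least $1$.
\end{proof}

\section{Proof of the Square-Root Regret Bound}\label{app:sqrt}

We use the standard device of drawing observations in advance \citep[Section 4.6]{lattimore2020}. Each action $a$ has an infinite list of ${\rm Bernoulli}(p_a)$ entries, all independent given $(\theta,\phi)$, and its $j$th use reveals the $j$th entry. This leaves the joint law of the parameters and the history unchanged.

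\subsection{Bounding the One-Step Information}

\begin{proof}[Proof of Lemma \ref{le:step}]
Let $p\sim{\rm beta}(\alpha,\beta)$ for positive integers $\alpha,\beta$, and put $n=\alpha+\beta$ and $\mu=\alpha/n$. Differentiating $\E[p^s]=\prod_{k=\alpha}^{n-1}\frac{k}{k+s}$ at $s=1$ gives $\E[p\ln p]=-\mu\sum_{k=\alpha+1}^{n}\frac1k$. Thus
$$\E\left[p\ln\frac p\mu\right]\ =\ \mu\sum_{k=\alpha+1}^{n}\left(\ln\frac{k}{k-1}-\frac1k\right).$$
The summand equals $\sum_{j\geq2}\frac{1}{jk^j}$, which for $k\geq2$ lies between $\frac{1}{4k(k-1)}$ and $\frac{1}{2k(k-1)}$. Since
$$\mu\sum_{k=\alpha+1}^{n}\frac1{k(k-1)}\ =\ \frac\alpha n\left(\frac1\alpha-\frac1n\right)\ =\ \frac{\beta}{n^2},$$
the expectation lies between $\beta/(4n^2)$ and $\beta/(2n^2)$. By symmetry, $\E[(1-p)\ln\frac{1-p}{1-\mu}]$ lies between $\alpha/(4n^2)$ and $\alpha/(2n^2)$. Adding the two proves the claim.
\end{proof}

\subsection{Bounding the Regret After Exploration}

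\begin{proof}[Proof of Lemma \ref{le:late}]
Let $M$ be the least nonnegative integer with $M+2\geq x$, and let $S_a$ be the sum of the first $M$ entries in the list of action $a$. By \eqref{eq:reward}, the conditional mean of an arm's reward $r_a$ given all these sums is
$$\hat r_a\ =\ \frac12+2\cdot\frac{S_a-M/2}{M+2}\cdot\frac{S_{\bar a}-M/2}{M+2}.$$
With $c=M/(M+2)$, we have
$$\E[\hat r_a|\theta,\phi]\ =\ \tfrac12+c^2\left(r_a-\tfrac12\right)\ \geq\ r_a-\tfrac12(1-c^2)\ \geq\ r_a-(1-c)\ \geq\ r_a-\frac2x.$$
Let $B$ be the first arm which maximizes $\hat r_a$, and let $L_x=R^*-r_B\geq0$. Since $B$ is a function of the sums and $A^*$ is a function of $(\theta,\phi)$,
$$\E[r_B]\ =\ \E[\hat r_B]\ \geq\ \E[\hat r_{A^*}]\ \geq\ \E[R^*]-\frac2x.$$
Finally, if $m_t\geq x$, then $H_t$ contains the first $M$ entries of every list and so determines $B$. On this event, Lemma \ref{le:opt} gives $\Delta_t\leq2\Delta_t(B)=2\E_t[L_x]$.
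\end{proof}

\subsection{Bounding the Total Regret}

\begin{proof}[Proof of Theorem \ref{th:sqrt}]
Fix $x>0$. By Lemma \ref{le:late}, the times with $m_t\geq x$ contribute at most $4T/x$ to the regret. Applying Lemmas \ref{le:opt} and \ref{le:step} to a least used action gives
\begin{equation}\label{eq:early}
\Delta_t\ \leq\ 16\,m_t\,g_t.
\end{equation}
Lemma \ref{le:step} also gives $\sum_{t<T}g_t(A_t)\leq\frac12|\Ac|\ln(T+1)$. Therefore
$$\Re(\ids,T)\ \leq\ \frac{4T}{x}+8x|\Ac|\ln(T+1),$$
and $x=\sqrt{T/(2|\Ac|\ln(T+1))}$ yields the first bound.

For the second bound, let $C_t=\Delta_t\,g_t(A_t)/g_t$. Since $\E_t[C_t]=\Delta_t$, we may charge $C_t$ in place of $\Delta_t$ at each time with $m_t<x$. Both sides of the first inequality in \eqref{eq:foc} average to $2\Delta_t$ under $\ids(\cdot|H_t)$, so equality holds almost surely at $a=A_t$. Together with \eqref{eq:early} and Lemma \ref{le:step}, this gives
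\begin{equation}\label{eq:charge}
\Delta_t+C_t\ =\ 2\Delta_t(A_t),\qquad C_t\ \leq\ \min\left\{4,\ \frac{8m_t}{n_t(A_t)}\right\}.
\end{equation}
In particular, the times with $m_t<x$ and $n_t(A_t)>x^2$ contribute at most $8T/x$.

Label each remaining time by $(a,n)=(A_t,n_t(A_t))$, so that $n\leq x^2$. Each label occurs at most once. Note also that if $G_0,G_1,\ldots$ are disjoint events with $G_t$ determined by $(H_t,A_t)$, and $W\geq0$ is a function of the parameters and lists, then
\begin{equation}\label{eq:once}
\sum_t\E\big[\1_{G_t}\E_t[W]\big]\ =\ \sum_t\E[\1_{G_t}W]\ \leq\ \E[W],
\end{equation}
because $A_t$ is independent of $W$ given $H_t$. We fix a label $(a,n)$ and bound its expected charge in three cases, which cover all possibilities.

\emph{Case 1: $m_t<\sqrt n$.} By \eqref{eq:charge}, the charge is at most $8/\sqrt n$.

\emph{Case 2: $m_t\geq\sqrt n$ and $C_t\leq\Delta_t$.} Lemma \ref{le:late} gives $C_t\leq2\E_t[L_{\sqrt n}]$. By \eqref{eq:once}, the expected charge is at most $4/\sqrt n$.

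\emph{Case 3: $C_t>\Delta_t$.} We show that this case signals a near tie. Let
$$Z\ =\ \Big|r_a-\max_{b\in\Ac\setminus\{a\}}r_b\Big|\ =\ (R^*-r_a)+\Big(R^*-\max_{b\in\Ac\setminus\{a\}}r_b\Big).$$
We claim that $\Pr(Z\leq z)\leq2\sqrt z$ for all $z>0$. If $a$ is a query, this holds because $Z\geq1$. If $a$ is an arm, then $r_a$ is independent of the other mean rewards, and $2r_a-1$ is a product of two independent uniform variables on $[-1,1]$. So $r_a$ has density $f(r)=-\ln|2r-1|$ on $[0,1]$, and $\int_0^1f^2=2$. By Cauchy--Schwarz, $r_a$ falls in any given interval of length $2z$ with probability at most $2\sqrt z$, which proves the claim.

Now put $z=32x/n$. By \eqref{eq:charge}, in this case $\Delta_t<\Delta_t(a)<C_t\leq z/4$. Since $\Delta_t$ is an average over actions, some $b\neq a$ has $\Delta_t(b)\leq\Delta_t$. Hence $\E_t[Z]\leq\Delta_t(a)+\Delta_t(b)\leq z/2$, and Markov's inequality gives $\Pr_t(Z\leq z)\geq1/2$. By \eqref{eq:once} with $W=\1\{Z\leq z\}$, this case occurs for the label $(a,n)$ with probability at most $2\Pr(Z\leq z)\leq4\sqrt z$. Its expected charge is therefore at most $\min\{4,z^{3/2}\}$.

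For each action, the expected charges of its labels sum to at most
$$\sum_{1\leq n\leq x^2}\frac{12}{\sqrt n}+\int_0^\infty\min\left\{4,\left(\frac{32x}{s}\right)^{3/2}\right\}ds\ \leq\ 24x+32x(4+2)\ =\ 216x,$$
where we split the integral at $s=32x$. Altogether,
$$\Re(\ids,T)\ \leq\ \frac{12T}{x}+216|\Ac|x,$$
and $x=\frac14\sqrt{T/|\Ac|}$ yields the second bound.
\end{proof}

\end{document}
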